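# A Note on the Lars Stopped at a Complete Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lars is usually stopped at the end of a step, whereas the Lasso may be stopped anywhere on its path. We ask what this difference does to variable selection when both procedures are tuned to minimize the true prediction loss. We work in the Gaussian linear model with a design of full column rank. Our main results assume the positive cone condition, under which the two paths coincide. It holds for orthogonal, autoregressive and positively equicorrelated designs. As the noise level tends to zero, the Lars is then exactly twice as likely as the Lasso to select the right model. Moreover, the limiting size of its model has exactly the distribution of the number of noiseless Gaussian measurements that basis pursuit needs to recover the coefficients. The Lasso adds one variable, if any remains, on the toss of an independent fair coin. These limits come from a symmetry that holds at every noise level. Apart from boundary cases, the positive cone condition is necessary for the doubling to hold for all coefficient vectors. Without it, the Lars can select the right model with probability arbitrarily close to one, even with three standardized covariates.

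**Keyword:** basis pursuit, conic intrinsic volumes, Lars, Lasso, positive cone condition, variable selection

## 1 Introduction

The Lasso of Tibshirani (1996) and the Lars of Efron, Hastie, Johnstone & Tibshirani (2004) produce very similar paths of sparse regression estimates. They differ in how they are used. The Lasso has a continuous tuning parameter, while the Lars with $d$ covariates is usually taken to offer $d+1$ candidates, the null model and one model for each complete step. Leng, Lin & Wahba (2004) studied both procedures when the candidate with the smallest prediction loss is chosen. For orthonormal designs they showed that neither is consistent for variable selection. For two standardized covariates, one of them superfluous, they found that the Lasso selects the right model with probability $1/4$, whatever the correlation. For the Lars they obtained the upper bound $1/2$. This paper is concerned with the factor of two between these numbers.

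Consider the model
$$\mathbf y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X=(\mathbf x_1,\dots,\mathbf x_d)$ has rank $d$. Write $\Sigma=X^TX$ and $\eta=X\beta$. The support $S$ of $\beta$ has size $s$, with $1\le s<d$. The design is called standardized if $\Sigma$ has unit diagonal, and we assume this only where it is stated. A procedure selects the *right model* if it selects exactly the variables in $S$, with their true signs. The limit $\sigma\to0$ is equivalent to the usual large sample limit, in which $X^TX=n\Sigma$ and $\beta$ and $\sigma$ are fixed.

We ask how stopping only at complete steps changes the distribution of the selected model. Under the positive cone condition there is an exact answer. Given that the model chosen by the Lars contains the right one, the $L_1$ norm of its estimate is equally likely to lie above or below $\|\beta\|_1$. This is true for every $\sigma$. As $\sigma\to0$ it follows that the Lars selects the right model twice as often as the Lasso. It also follows that the size of the Lars model is distributed as the number of random measurements needed by basis pursuit. In the same limit, the extra prediction loss of the Lars, divided by $\sigma^2$, is stochastically no larger than $\chi^2_1$.

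Several earlier results are related. Flynn, Hurvich & Simonoff (2017) studied the Lasso with the same tuning. For one true variable in an orthonormal design they computed the probability that superfluous variables increase its loss. Donoho, Johnstone & Montanari (2013), Amelunxen, Lotz, McCoy & Tropp (2014) and Oymak & Hassibi (2016) connected the risk of an optimally tuned denoiser with the location of the phase transition of basis pursuit. Our Lemma 2.1 belongs to that circle of ideas, and we use the same integral geometry. Those results locate the transition by a mean, whereas Theorem 4.2 is an equality of distributions for every $d$ and $s$. The distribution of the Lars knots has been used for testing by Tibshirani, Taylor, Lockhart & Tibshirani (2016) and Azaïs & De Castro (2022); see Gregory & Nordman (2026) for recent work on stopping rules. Azaïs and De Castro describe the penalty values at the knots, under an irrepresentability condition, as independent normal variables conditioned to be ordered. Our Lemma 4.1 is a counterpart for the $L_1$ norms at the knots. To our knowledge, the symmetry that we draw from it and its consequences are new.

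Section 2 reviews the three procedures. Section 3 treats two covariates. The main results are in section 4, and section 5 considers designs that need not satisfy the positive cone condition. Some numerical values are given in section 6, and section 7 contains a discussion.

## 2 The Lasso, the Lars and basis pursuit

The estimates depend on $\mathbf y$ only through its projection on the column space of $X$, so we take $n=d$ from now on. Put $T=\|\beta\|_1$.

A *signed model* is a set $A$ of vectors $\pm\mathbf x_j$ that contains no opposite pair. The right model is $A_0=\{\operatorname{sign}(\beta_j)\mathbf x_j:j\in S\}$. For nonempty $A$, let $u_A$ be the vector in the span of $A$ with $z^Tu_A=1$ for all $z\in A$, and let $v_A=u_A/\|u_A\|^2$. The coefficients of $u_A$ on $A$ sum to $\|u_A\|^2$, so $v_A$ is an affine combination of the members of $A$. Consequently
$$v_A^Tv_{A'}=\|v_{A'}\|^2\ \text{ if }A\subset A',\qquad u_A^T\eta=T\ \text{ if }A_0\subset A. \tag{2.1}$$

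The Lasso estimate $\hat\beta(t)$ minimizes $\|\mathbf y-Xb\|$ subject to $\|b\|_1\le t$. Here $0\le t\le t^0$, where $t^0$ is the $L_1$ norm of the least squares estimate. A vector $b$ equals $\hat\beta(\|b\|_1)$ if and only if its signed model $A$ and its residual $r=\mathbf y-Xb$ satisfy
$$z^Tr=\max_j|\mathbf x_j^Tr|\quad\text{for all }z\in A. \tag{2.2}$$
The path $\hat\eta(t)=X\hat\beta(t)$ is continuous and piecewise linear.

The Lars starts from the fit $0$ and from $A_1=\{z_1\}$, where $z_1$ is the signed column with the largest inner product with $\mathbf y$. In step $k<d$ it moves the fit in the direction $u_{A_k}$ until a new signed column $z_{k+1}$ has the same inner product with the residual as the members of $A_k$. It then sets $A_{k+1}=A_k\cup\{z_{k+1}\}$. Step $d$ ends when the residual is zero. The model of step $k$ is $A_k$. Ties have probability zero and will be ignored.

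Both procedures are tuned by the squared loss $SL=\|\hat\eta-\eta\|^2$. The Lasso minimizes it over $t\in[0,t^0]$, and $L$ denotes the size of the resulting model. The Lars minimizes it over the fits at the ends of steps $0,1,\dots,d$, and $K$ denotes the chosen step. Let $F$ be the event that $A_K\supset A_0$, and let $F'$ be the event that the Lasso model contains $A_0$. Let $\kappa$ be the smallest eigenvalue of $\Sigma$, let $\beta_{\min}=\min_{j\in S}|\beta_j|$, and put
$$\delta=Pr\big(\sigma^2\chi^2_d\ge\kappa\beta_{\min}^2\big).$$
Least squares is a candidate for both procedures and has loss $\|\epsilon\|^2$. Therefore
$$\text{both tuned estimates have the true signs on }S\text{ when }\|\epsilon\|^2<\kappa\beta_{\min}^2. \tag{2.3}$$
The condition in (2.3) fails with probability $\delta$, which tends to zero with $\sigma$.

Define the polyhedral cone
$$C=\Big\{Xh:\ \sum_{j\in S}\operatorname{sign}(\beta_j)h_j+\sum_{j\notin S}|h_j|\le0\Big\}.$$
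Let $\Pi\epsilon$ be the projection of $\epsilon$ on $C$, and let $V$ be the dimension of the face of $C$ that contains $\Pi\epsilon$ in its relative interior. The probabilities $Pr(V=j)$ are the intrinsic volumes of $C$. They depend on neither $\sigma$ nor the magnitudes of the nonzero coefficients.

**Lemma 2.1.** *On $F'$, the tuned Lasso has $t=\min(T,t^0)$ and fit $\eta+\Pi\epsilon$. Almost surely on $F'$, $V=L-1$ if $t^0>T$, and $V=L=d$ if $t^0<T$.*

*Proof.* On a linear piece of the path with signed model $A$, (2.2) shows that $\hat\eta(t)$ is the projection of $\mathbf y$ on the span of $A$ minus a multiple of $u_A$. Also $u_A^T\hat\eta(t)=t$. Hence $d\hat\eta/dt=v_A$. If $A\supset A_0$, then (2.1) gives
$$dSL/dt=2\|v_A\|^2(t-T).$$
On $F'$ this holds on all pieces adjacent to the minimizer, which must therefore be $\min(T,t^0)$.

The fit is thus the projection of $\mathbf y$ on $\{Xb:\|b\|_1\le T\}$. Near a point with the true signs on $S$, this convex set coincides with $\eta+C$. So the fit is $\eta+\Pi\epsilon$. A boundary point $Xh$ of $C$ for which $h$ has $m$ nonzero entries outside $S$ lies in the relative interior of a face of dimension $s-1+m$. This gives the case $t^0>T$. If $t^0<T$, then $\epsilon$ is interior to $C$ and the estimate is least squares. □

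Write $u=u_{A_0}$ and $v=v_{A_0}$, and let $P$ be the projection on the span of $A_0$. The smallest face of $C$ is the subspace $\Lambda=\{p\in\operatorname{span}A_0:u^Tp=0\}$, of dimension $s-1$. The polar cone of $C$ is the set $N$ of vectors $r$ that satisfy (2.2) with $A=A_0$. The component of $\epsilon$ orthogonal to $\Lambda$ is
$$R(\epsilon)=(I-P)\epsilon+(u^T\epsilon)v,$$
and $V=s-1$ exactly when $R(\epsilon)\in N$. The probability of this event is
$$\gamma=Pr\big\{|\mathbf x_j^T(I-P)\epsilon+(\mathbf x_j^Tu)\,v^T\epsilon|\le v^T\epsilon\ \text{ for all }j\notin S\big\}. \tag{2.4}$$
By Lemma 2.1 and (2.3), for every design the Lasso selects the right model with a probability between $\gamma-\delta$ and $\gamma$.

Basis pursuit (Chen, Donoho & Saunders 1998) concerns a different experiment. Draw independent vectors $g_1,g_2,\dots$ from $N(0,\Sigma)$ and observe $g_i^T\beta$ without noise. Let $M$ be the smallest $k$ for which $\beta$ is the unique solution of
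$$\min_b\|b\|_1\quad\text{s.t. } g_i^Tb=g_i^T\beta,\quad i=1,\dots,k.$$
We may write $g_i=X^T\xi_i$ with $\xi_i$ standard normal. Then $M>k$ exactly when the orthogonal complement of $\xi_1,\dots,\xi_k$, which is a uniformly distributed subspace of codimension $k$, meets $C$ outside the origin. The Crofton formula gives the probability of this event for any polyhedral cone that is not a subspace (Schneider & Weil 2008, section 6.5; Amelunxen et al. 2014, section 5):
$$Pr(M>k)=2\{Pr(V=k+1)+Pr(V=k+3)+\cdots\},\qquad 0\le k\le d. \tag{2.5}$$

## 3 A simple example

Let $d=2$ and $\beta=(T,0)^T$, and let the covariates be standardized with correlation $\rho$. Denote the errors of the least squares estimate by $e_1$ and $e_2$. The variables $W_+=e_1+e_2$ and $W_-=e_1-e_2$ are independent and normal, with mean zero and variances $2\sigma^2/(1\pm\rho)$. Let $U$ be the smaller of the two, so that $U=e_1-|e_2|$.

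The Lars admits $+\mathbf x_1$ first when $T+U>0$, and its first fit is then $(T+U)\mathbf x_1$. The losses of the three candidates are
$$T^2,\qquad U^2,\qquad \frac{1+\rho}2W_+^2+\frac{1-\rho}2W_-^2.$$
The last is a weighted average of $W_+^2$ and $W_-^2$. So the right model is selected exactly when the one of $W_\pm$ with the larger absolute value is positive and the other is less than $T$ in absolute value. This has probability
$$\frac12-2\,\Phi\Big(-\frac T\sigma\sqrt{\frac{1+\rho}2}\Big)\Phi\Big(-\frac T\sigma\sqrt{\frac{1-\rho}2}\Big).$$
The bound $1/2$ of Leng et al. (2004) is therefore attained in the limit, for every $\rho$.

The Lasso selects the right model when both $W_+$ and $W_-$ are positive. The Lars needs only one of these two signs to be positive, because the sign of the variable closer to zero does not affect its loss. We show next that there is such a free sign in every dimension.

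## 4 Higher dimensional problems under the positive cone condition

The *positive cone condition* of Efron et al. (2004) requires that, for every signed model $A$, the coefficients of $u_A$ on the members of $A$ are strictly positive.

It is equivalent to strict diagonal dominance of $\Sigma^{-1}$ (Duan, Soussen, Brie, Idier & Wang 2012). Indeed, for the models of size $d$ it is that statement, and the inverses of principal submatrices of $\Sigma$ are Schur complements of $\Sigma^{-1}$, which inherit strict dominance. Thus it holds when $d=2$, when $\Sigma=I$, when $\Sigma_{ij}=\rho^{|i-j|}$ with $|\rho|<1$, and for equicorrelated designs with $0\le\rho<1$.

Let $x$ be a signed column with $\pm x\notin A$, and let $\tilde x$ be its component orthogonal to $A$. Then
$$u_{A\cup\{x\}}=u_A+(1-x^Tu_A)\,\tilde x/\|\tilde x\|^2. \tag{4.1}$$
The coefficient of $x$ in (4.1) is $(1-x^Tu_A)/\|\tilde x\|^2$. Applying this to $x$ and to $-x$, we see that the positive cone condition implies
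$$|\mathbf x_j^Tu_A|<1\quad\text{whenever }\pm\mathbf x_j\notin A. \tag{4.2}$$

Fix an ordering $\pi=(z_1,\dots,z_d)$ of the columns, each with a sign. Put $A_k=\{z_1,\dots,z_k\}$, $u_k=u_{A_k}$, $v_k=v_{A_k}$ and $v_{d+1}=0$, and define
$$f_k=v_k-v_{k+1},\qquad w_k=\|f_k\|^2.$$
By (2.1), the $f_k$ are orthogonal and $w_k=\|v_k\|^2-\|v_{k+1}\|^2$. By (4.1) and (4.2), $w_k>0$. (Geometrically, the $f_k$ are the perpendicular edges of an orthoscheme, a classical device.) We may therefore write
$$\mathbf y=\sum_{k=1}^dt_kf_k,\qquad \eta=\sum_{k=1}^dm_kf_k,$$
where the $t_k$ are independent and $t_k\sim N(m_k,\sigma^2/w_k)$. Set $t_0=0$.

**Lemma 4.1.** *Assume the positive cone condition. Up to a null set, the Lars produces the ordering $\pi$ if and only if $0<t_1<\dots<t_d$. In that case*
$$\hat\eta(t)=\sum_{i=1}^d\min(t,t_i)f_i,\qquad 0\le t\le t_d=t^0,$$
*the Lasso model is $A_k$ for $t_{k-1}<t\le t_k$, and step $k$ of the Lars ends at $\hat\eta(t_k)$. If $A_0\subset A_k$, then $m_i=T$ for all $i\ge k$, and*
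$$SL(t)=\sum_{i<k}w_i(t_i-m_i)^2+\|v_k\|^2(t-T)^2,\qquad t_{k-1}\le t\le t_k. \tag{4.3}$$

*Proof.* Summation by parts gives $\mathbf y=\sum_i(t_i-t_{i-1})v_i$. If the Lars produces $\pi$, then $\mathbf y$ is a nonnegative combination of the $v_i$. So the $t_i$ are nonnegative and ordered, and strictly so outside a null set.

Conversely, suppose that $0<t_1<\dots<t_d$. For $t_{k-1}<t\le t_k$ the proposed fit is
$$\sum_{i<k}(t_i-t_{i-1})v_i+(t-t_{k-1})v_k.$$
Each $v_i$ is a convex combination of $A_i$ with positive weights. Hence this fit has signed model $A_k$, and its coefficients have $L_1$ norm $t$. Its residual is $\sum_{i\ge k}c_iu_i$ with $c_i\ge0$. The inner product of the residual with each member of $A_k$ is $\sum c_i$. By (4.2), no column has a larger absolute inner product, so (2.2) holds and the fit is $\hat\eta(t)$.

For $t<t_k$ we have $c_k>0$, and (4.2) shows that the other columns have strictly smaller absolute inner products. At $t=t_k$ the column $z_{k+1}$ ties. Since the fit moves in the direction $u_k$, this is also the Lars path.

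If $A_0\subset A_k$, then (2.1) gives $v_i^T\eta=T\|v_i\|^2$ for $i\ge k$. Thus $f_i^T\eta=Tw_i$ and $m_i=T$. Finally $SL(t)=\sum_iw_i\{\min(t,t_i)-m_i\}^2$ and $\sum_{i\ge k}w_i=\|v_k\|^2$, which give (4.3). □

The lemma shows that the signs of the Lars model are the signs of its coefficients. So (2.3) gives $Pr(F\cap F')\ge1-\delta$. Let $\nu$ be the $L_1$ norm of the tuned Lars estimate minus $T$, and let $B=1$ if $\nu<0$ and $B=0$ otherwise.

**Theorem 4.1.** *Assume the positive cone condition, and let $\sigma>0$ be arbitrary. Conditionally on $F$, the variable $B$ takes each value with probability $1/2$. It is conditionally independent of the collection consisting of the ordering produced by the Lars, the step $K$, the distance $|\nu|$ and the loss of the tuned Lars.*

*Proof.* Fix $\pi$ and $k$ with $A_0\subset A_k$. Let $E$ be the event that the Lars produces $\pi$ and $K=k$. We claim that, up to a null set, $E$ is described by
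$$\begin{gathered}0<t_1<\dots<t_{k-1}<T-|t_k-T|,\qquad T+|t_k-T|<t_{k+1}<\dots<t_d,\\ SL(t_k)<SL(t_l)\ \text{ for all }l<k.\end{gathered} \tag{4.4}$$
For $k=1$ the first chain reads $0<T-|t_1-T|$, and for $k=d$ the second chain is absent.

Formula (4.3) applies on $[t_{k-1},t_k]$ and on all later pieces. It shows that step $k$ has a smaller loss than an adjacent step exactly when $t_k$ is closer to $T$ than the adjacent knot is. Together with the ordering of the $t_i$, this proves that (4.4) is necessary. Conversely, (4.4) implies that the $t_i$ are ordered and that step $k$ beats all earlier steps. If $k<d$, it also implies that step $k$ beats step $k+1$ and that $t_{k+1}>T$. By (4.3) the loss increases beyond $t_{k+1}$, so $K=k$. This proves the claim.

For $l<k$, the loss $SL(t_l)$ depends only on $t_1,\dots,t_l$. By (4.3), $SL(t_k)$ depends only on $t_1,\dots,t_{k-1}$ and $|t_k-T|$. Hence both $E$ and the selected loss involve $t_k$ only through $|t_k-T|$. But $t_k-T$ is normal with mean zero and is independent of the other $t_i$. Its sign is therefore a fair coin independent of all these quantities. On $E$ we have $\nu=t_k-T$, and $F$ is the disjoint union of the events $E$. □

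**Theorem 4.2.** *Assume the positive cone condition. There are independent random variables $K_\infty$ and $B_\infty$, both functions of $\epsilon$, with the following properties.*

1. *$K_\infty$ has the distribution of $M$, and $B_\infty$ is $0$ or $1$ with probability $1/2$ each.*
2. *Almost surely, $K=K_\infty$ on $F$ and $L=\min(K_\infty+B_\infty,d)$ on $F'$.*

*In particular, the total variation distance between the distributions of $K$ and $M$ is at most $\delta$.*

*Proof.* Keep $\epsilon$ fixed and replace $\beta$ by $\tau\beta$, for $\tau=1,2,\dots$. Use a subscript $\tau$ for the resulting quantities. By (2.3), $F_\tau$ and $F'_\tau$ hold for all large $\tau$. By (4.4), on $F_\tau$ the chosen knot is the knot closest to $\tau T$.

Suppose that $F_\tau$ holds with $K_\tau=k$, and let $\tau'>\tau$. Consider the Lasso solutions for $\tau\beta$ on $(t_{k-1},t_k]$ and, if $k<d$, on $(t_k,t_{k+1}]$. All their models contain $A_0$. Add $(\tau'-\tau)\beta$ to each solution and $(\tau'-\tau)\eta$ to the response. The residuals and signed models do not change, so by (2.2) we obtain Lasso solutions for $\tau'\beta$. Their norms have increased by $(\tau'-\tau)T$.

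It follows that the path for $\tau'\beta$ has a knot with $k$ variables at $\tau'T+\nu_\tau$. By (4.4), it has no other knot as close to $\tau'T$. Thus, if $F_{\tau'}$ also holds, then $(K_{\tau'},B_{\tau'})=(K_\tau,B_\tau)$.

Therefore $(K_\tau,B_\tau)$ is eventually constant, almost surely. Call its final value $(K_\infty,B_\infty)$. We have shown that it equals $(K,B)$ on $F$. Letting $\tau\to\infty$ in Theorem 4.1 shows that $B_\infty$ is a fair coin independent of $K_\infty$.

Now take $\tau$ large and write $k=K_\infty$. We apply (4.4) and Lemma 2.1 in three cases.

- If $B_\infty=0$, then $t_{k-1}<\tau T<t_k$. The Lasso model is $A_k$ and $V=k-1$.
- If $B_\infty=1$ and $k<d$, then $t_k<\tau T<t_{k+1}$. The Lasso model is $A_{k+1}$ and $V=k$.
- If $B_\infty=1$ and $k=d$, then $t^0<\tau T$ and $V=d$.

Since $V$ does not depend on $\tau$, we obtain
$$V=K_\infty-1+B_\infty\quad\text{almost surely}. \tag{4.5}$$
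With Lemma 2.1, this gives the formula for $L$.

Let $p_k=Pr(K_\infty=k)$. By (4.5), $Pr(V=j)=(p_j+p_{j+1})/2$. Substitution in (2.5) gives
$$Pr(M>k)=(p_{k+1}+p_{k+2})+(p_{k+3}+p_{k+4})+\dots=Pr(K_\infty>k).$$
The last assertion follows from $Pr(F)\ge1-\delta$. □

For $\Sigma=I$, the variable $M$ is the number of Gaussian measurements needed in standard compressed sensing. The formulas and phase transitions known for it (Donoho & Tanner 2009; Amelunxen et al. 2014) therefore describe the size of the Lars model whenever $\delta\to0$.

**Corollary 4.1.** *Assume the positive cone condition. The Lars selects the right model with a probability between $2\gamma-\delta$ and $2\gamma$. As $\sigma\to0$, the ratio of this probability to that of the Lasso tends to two. If the design is also standardized, then for every $\beta$ and $\sigma$ the two probabilities are at most $1/2$ and $1/4$ respectively, and these constants are best possible.*

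*Proof.* Since $K_\infty\ge s$, (4.5) shows that $V=s-1$ exactly when $K_\infty=s$ and $B_\infty=0$. So $Pr(K_\infty=s)=2\gamma$, and the first assertion follows from Theorem 4.2. We have $\gamma>0$ for any design of full rank, because $N$ has nonempty interior in $\Lambda^\perp$. This gives the ratio.

It remains to show that $\gamma\le1/4$ for standardized designs. Take one superfluous column $x$ and write $Px=\sum_{z\in A_0}c_zz$. Applying (4.2) to all choices of signs on $S$ gives $\sum|c_z|<1$. Put $a=x^Tu=\sum c_z$ and $h=\|(I-P)x\|$. Each $z-v$ is orthogonal to $v$ and has squared length $1-\|v\|^2$. Since $Px=av+\sum c_z(z-v)$,
$$h^2=1-\|Px\|^2\ge1-a^2\|v\|^2-(1-\|v\|^2)=(1-a^2)\|v\|^2.$$
Keep only the constraint for $x$ in (2.4). It requires that the two centered normal variables
$$(1-a)v^T\epsilon-x^T(I-P)\epsilon\quad\text{and}\quad(1+a)v^T\epsilon+x^T(I-P)\epsilon$$
are both nonnegative. Their covariance is $\sigma^2\{(1-a^2)\|v\|^2-h^2\}\le0$, so this has probability at most $1/4$. Section 3 shows that the constants cannot be improved. □

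For an orthonormal design, (2.4) gives the limiting probability for the Lars as
$$2\gamma=2\int_0^\infty\{2\Phi(x/\sqrt s)-1\}^{d-s}\phi(x)\,dx.$$
For $s=1$ this is $1/d$, twice the value $1/(2d)$ that Leng et al. (2004) found for the Lasso. The same value holds on average for any design satisfying the positive cone condition. Indeed, when $A_0=\{z\}$ we have $\gamma=Pr(z^T\epsilon=\max_j|\mathbf x_j^T\epsilon|)$, and these probabilities sum to one over the $2d$ choices of $z$.

The Lars has fewer candidates than the Lasso, so it predicts less well. The next result bounds the difference, independently of the dimension.

**Theorem 4.3.** *Assume the positive cone condition, and let $\Delta$ be the loss of the tuned Lars minus that of the tuned Lasso. Then $\Delta\ge0$, and for every $x\ge0$,*
$$Pr(\Delta>\sigma^2x)\le Pr(\chi_1^2>x)+\delta.$$

*Proof.* The Lars candidates lie on the Lasso path, so $\Delta\ge0$. On $F\cap F'$, Lemma 2.1 and (4.3) show that $\Delta$ equals $\|v_K\|^2\nu^2$, $\|v_{K+1}\|^2\nu^2$ or $0$, in the three cases listed above. Hence $\Delta\le\|v_K\|^2\nu^2$. By Theorem 4.1, it is enough to show that $\|v_k\|\nu/\sigma$ is stochastically no larger than $|N(0,1)|$, conditionally on each event $E\cap\{B=0\}$ of the proof of that theorem.

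Condition also on the component of $\epsilon$ orthogonal to $v_k=\sum_{i\ge k}f_i$. This fixes $t_1,\dots,t_{k-1}$ and the differences $t_i-t_k$ for $i>k$. The remaining variable is
$$\frac{v_k^T\epsilon}{\|v_k\|^2}=\nu+c,\qquad c=\frac{\sum_{i>k}w_i(t_i-t_k)}{\|v_k\|^2}\ge0.$$
It has distribution $N(0,\sigma^2/\|v_k\|^2)$, and $c$ is fixed. The conditions (4.4) with $B=0$ restrict $\nu$ to an interval with left endpoint $0$. On that interval its density is proportional to $\exp\{-\|v_k\|^2(\nu+c)^2/(2\sigma^2)\}$. The ratio of this density to the half normal density with the same scale is nonincreasing on $(0,\infty)$. This proves the stochastic ordering. □

## 5 General designs

We now drop the positive cone condition. Half of the symmetry survives under the irrepresentable condition of Zhao & Yu (2006), and it limits the gain to a factor of two. Recall that the signs of a Lars model are those with which its variables entered.

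**Theorem 5.1.** *Suppose that $|\mathbf x_j^Tu|<1$ for all $j\notin S$. Then, for every $\sigma$, the Lars selects the right model with probability at most $2\gamma$.*

*Proof.* For a signed superfluous column $x$, define
$$N_x=\{r\in N:x^Tr=\max_j|\mathbf x_j^Tr|\},\qquad \Gamma_x=\{\epsilon:R(\epsilon)\in N_x+[0,\infty)v\}.$$
By assumption $v$ is interior to $N$ within $\Lambda^\perp$, and the $N_x$ are the distinct facets of $N$. The sets $N_x+[0,\infty)v$ therefore lie in $N$ and overlap only in lower dimensions. So $\sum_xPr(\Gamma_x)\le\gamma$.

Let $E_x$ be the event that $A_s=A_0$, $z_{s+1}=x$ and $K=s$. It suffices to prove that $Pr(E_x)\le2Pr(\Gamma_x)$. Put $v'=v_{A_0\cup\{x\}}$ and $f=v-v'$, which is nonzero by (4.1).

On $E_x$, let $r\in N_x$ be the residual after step $s$. The error of the fit is $p=\epsilon-r$, which lies in the span of $A_0$. Put $\nu=u^Tp$. Then $v^Tp=\nu\|v\|^2$ and $v'^Tp=\nu\|v'\|^2$. Also $v^Tr=v'^Tr$, since $v$ and $v'$ are affine combinations of tied columns. It follows that
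$$R(\epsilon)=r+\nu v,\qquad f^T\epsilon=\nu\|f\|^2.$$
If $\nu\ge0$, then $\epsilon\in\Gamma_x$.

Suppose that $\nu<0$. During step $s+1$ the error is $p+av'$, with $a$ increasing from zero, and the loss is $\|p\|^2+(2a\nu+a^2)\|v'\|^2$. Since $K=s$, this step continues at least until $a=2|\nu|$. Hence $r-2|\nu|v'\in N_x$. The reflection of $\epsilon$ in the hyperplane orthogonal to $f$ is $\epsilon'=\epsilon+2|\nu|f$, and
$$R(\epsilon')=(r-2|\nu|v')+|\nu|v.$$
So $\epsilon'\in\Gamma_x$. Thus $E_x$ is contained in the union of $\Gamma_x$ and its mirror image, and these two sets have the same probability. □

The next result shows that the positive cone condition cannot be weakened in Corollary 4.1, except possibly by allowing equality in the diagonal dominance.

**Proposition 5.1.** *Suppose that $\sum_{i\ne j}|(\Sigma^{-1})_{ij}|>(\Sigma^{-1})_{jj}$ for some $j$. Then there is a $\beta$ for which, as $\sigma\to0$, the probability of selecting the right model tends to zero for the Lars and to a positive limit for the Lasso.*

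*Proof.* The coefficients of the regression of $\mathbf x_j$ on the other columns are $c_i=-(\Sigma^{-1})_{ij}/(\Sigma^{-1})_{jj}$. Let $A$ consist of those columns with the signs of the $c_i$, taking either sign if $c_i=0$. Then $\mathbf x_j^Tu_A=\sum|c_i|>1$, while $|\mathbf x_i^Tu_A|=1$ for $i\ne j$.

Choose $\beta$ with $\beta_j=0$ and all other entries nonzero, and with $X\beta$ so close to $u_A$ that $\mathbf x_j$ still has the strictly largest absolute inner product with it. With probability tending to one, the Lars admits the superfluous column $\mathbf x_j$ first, and it never removes a variable. The probability for the Lasso tends to $\gamma>0$. □

In the other direction, the bound $1/2$ can fail completely.

**Proposition 5.2.** *For $0<h<1$, take $\beta=(2,1,0)^T$ and the standardized columns*
$$\mathbf x_1=(1,0,0)^T,\qquad \mathbf x_2=(0,1,0)^T,\qquad \mathbf x_3=(c,-c,h)^T,\quad c=\sqrt{(1-h^2)/2}.$$
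*The probability that the Lars selects the right model is within $Pr(\|\epsilon\|\ge1/2)$ of*
$$\frac2\pi\arctan\frac1{\sqrt2\,h}.$$
*In particular, it tends to one as $\sigma\to0$ and $h\to0$.*

*Proof.* Suppose that $\|\epsilon\|<1/2$, so that $y_1>y_2>|y_3|$. For $y_2\le\lambda\le y_1$, the vector $(\lambda,y_2,y_3)^T$ has absolute inner product less than $\lambda$ with $\mathbf x_3$. So the Lars admits $\mathbf x_1$ and then $\mathbf x_2$. In step 2 the residual is $(\lambda,\lambda,\epsilon_3)^T$, and the step ends at $\lambda=h|\epsilon_3|$.

Steps 0 and 1 have loss at least one. Step 2 has loss $(\epsilon_1-\lambda)^2+(\epsilon_2-\lambda)^2$, and step 3 has loss $\|\epsilon\|^2<1$. Thus $K=2$ exactly when
$$2h(\epsilon_1+\epsilon_2)>(2h^2-1)|\epsilon_3|.$$
Put $\theta=\arctan\{1/(\sqrt2h)\}$. The inequality reads $(\epsilon_1+\epsilon_2)/\sqrt2>|\epsilon_3|\cot2\theta$, and this event has probability $2\theta/\pi$. □

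Leng et al. (2004) expected their conclusions for orthonormal designs to extend to general ones. For the Lars stopped at a complete step, Proposition 5.2 shows that no bound below one holds uniformly over standardized designs and noise levels, even when $d=3$.

## 6 Numerical values

Leng et al. (2004) simulated the Lasso with correlations $\rho^{|i-j|}$ in two models. Model 1 has $\beta=(1,0)^T$ and Model 2 has $\beta=(3,1.5,0,0)^T$. These correlation matrices satisfy the positive cone condition, and the limiting probabilities have closed forms. For Model 1, $\gamma=1/4$.

For Model 2, put $\lambda=v^T\epsilon$, which has variance $\sigma^2(1+\rho)/2$. The event in (2.4) is
$$|\rho\lambda+\zeta_3|\le\lambda,\qquad|\rho^2\lambda+\rho\zeta_3+\zeta_4|\le\lambda,$$
where $\lambda,\zeta_3,\zeta_4$ are independent and each $\zeta_j$ has variance $\sigma^2(1-\rho^2)$. This is a cone with four sides in three dimensions. With $q=1/\{2(1-\rho)\}$, the formula for the area of a spherical quadrilateral gives
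$$\gamma=\frac1{4\pi}\sum_{a,b=\pm1}\arcsin\frac{q(1-a\rho)(1-b\rho^2)+ab\rho}{\sqrt{\{q(1-a\rho)^2+1\}\{q(1-b\rho^2)^2+1+\rho^2\}}}.$$

Table 6.1 lists the limits. The simulated column averages the results of Leng et al. over their three sample sizes, and its standard errors are about 2 to 2.5 percentage points. We have not run new simulations.

| Model | $\rho$ | Lasso, simulated | Lasso, limit | Lars, limit |
|---|---|---|---|---|
| 1 | 0 | 25.0 | 25.0 | 50.0 |
| 1 | 0.5 | 20.0 | 25.0 | 50.0 |
| 1 | 0.9 | 23.7 | 25.0 | 50.0 |
| 2 | 0 | 13.0 | 10.8 | 21.6 |
| 2 | 0.5 | 17.7 | 14.7 | 29.5 |
| 2 | 0.9 | 16.3 | 17.8 | 35.7 |

Table 6.1: Percentage of correctly selected models.

## 7 Discussions

Under the positive cone condition, the Lars and the Lasso share a path, and at low noise their tuned models differ by at most one variable. That one variable accounts for a factor of exactly two in the limiting probability of selecting the right model. For standardized designs in this class, the gain does not bring consistency, since the probability stays at or below $1/2$.

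The Crofton formula already implies that $V+1$ has the distribution of $M$ plus an independent fair coin. Equation (4.5) realizes this decomposition from a single noise vector. The first summand is the index of the knot nearest to $\|\beta\|_1$, and the coin is the side on which that knot falls.

As in Leng et al. (2004), the tuning here uses the true loss. Cross validation and $C_p$ only estimate this loss, and our results do not describe them. Theorem 4.1 also says nothing about outcomes in which a true variable is missed or has the wrong sign. We control those only through $\delta$, which is crude when $d$ is large. Finally, we have not determined the distribution of $K$ for designs that violate the positive cone condition.
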